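# The Price of a Learning Agent: Principal-Agent Bandit Games Have Minimax Regret $\widetilde\Theta(T^{11/18})$

Claude

*Autonomous unpublished manuscript*

## Abstract

In a principal-agent bandit game, a principal pays an agent to play arms whose rewards neither party knows. We determine how much the principal loses because the agent has to learn, measuring regret against the optimal incentives for the true reward means. The agent follows the model of Liu and Ratliff: she maximizes empirical mean plus incentive, and in round $t$ she may explore arbitrarily with probability $\widetilde O(t^{-1/2})$. Existing bounds for this agent use a benchmark that moves with her estimates, so they omit the cost of compensating her for arms she overestimates.

Without exploration this cost can be avoided, and we show that the minimax regret is $\widetilde\Theta(\sqrt{KT})$. Our main result is that with exploration it cannot be avoided. For every fixed number $K\ge3$ of arms, and agent rewards with variance bounded away from zero, the minimax regret is $\widetilde\Theta(T^{11/18})$. An exploring agent who knows her means permits $\widetilde O(\sqrt T)$ regret. Thus neither learning nor exploration alone changes the exponent, but their combination does.

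## 1 Introduction

A platform often cannot choose products for its users and can only offer discounts. Principal-agent bandit games model this situation (Dogan et al., 2023a,b; Scheid et al., 2024a). The standard benchmark is the *Stackelberg value*, the principal's utility when both parties know the reward means. If the agent knows her own means, the regret against this value is $\widetilde O(\sqrt{KT})$, as in an ordinary bandit problem.

Real users learn their preferences from experience. Liu and Ratliff (2025) therefore introduced an agent who acts on her empirical means. They proved regret $\widetilde O(\sqrt{KT})$ when she never explores and $\widetilde O(K^{1/3}T^{2/3})$ when she does, and asked whether the latter can be reduced to $\sqrt T$. Their benchmark, however, is the best incentive for the agent's *current estimates*. When she overestimates an arm, the principal and the benchmark both pay for it, and no regret is recorded.

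This omitted cost can be the dominant one. Suppose the agent likes two arms equally and the principal dislikes both. The principal must outbid the larger of the two empirical means in every round. After $n$ plays of each arm, that maximum is too high by about $n^{-1/2}$ in expectation. The loss $n+Tn^{-1/2}$ is $T^{3/4}$ for $n=\sqrt T$, and no choice of $n$ brings it below $T^{2/3}$. Two questions follow.

1. *Can the principal approach the Stackelberg value as quickly with a learning agent as with an informed one?*
2. *If not, what is the optimal rate?*

We answer both. Table 1 summarizes the results.

**Table 1.** Regret against the Stackelberg value, for large $T$.

| Work | Agent learns? | Agent explores? | Regret |
|---|---|---|---|
| Scheid et al. (2024a) | no | no | $\widetilde O(\sqrt{KT})$ |
| Liu and Ratliff (2025) | no | yes | $\widetilde O(\sqrt{KT})$ |
| **Theorem 3.1** | yes | no | $\widetilde\Theta(\sqrt{KT})$ |
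| **Theorems 4.3 and 4.4** | yes | yes | $\widetilde\Theta(T^{11/18})$ |

The last row is for fixed $K\ge3$ and variances bounded away from zero. Our contributions are the following.

- **No exploration.** We attain $\widetilde O(\sqrt{KT})$ regret for all reward distributions on $[0,1]$. Letting the agent play freely for a controlled time removes the upward bias of her largest estimate.
- **Exploration, lower bound.** Every algorithm has regret $\widetilde\Omega(T^{11/18})$. This holds for Bernoulli rewards and an $\varepsilon$-greedy agent, even if the principal sees the agent's rewards.
- **Exploration, upper bound.** We match this rate with an algorithm that never sees the agent's rewards and tolerates arbitrary adaptive exploration.

**Related Works.** The closest work is Liu and Ratliff (2025). We use their agent models and their idea of replaying eliminated arms to steady the agent's estimates. Searching for incentives by bisection is taken from Scheid et al. (2024a). Dogan et al. (2023b) assume that the agent best responds to her true means with probability tending to one. Scheid et al. (2024b) obtain $\widetilde O(T^{3/4})$ Stackelberg regret under a no-regret assumption, which the agents studied here need not satisfy. Lin and Chen (2025) and Zhang et al. (2025) also study no-regret agents.

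The upward bias of a largest sample mean is classical (Smith and Winkler, 2006), and Shin et al. (2019) study the sign of such biases under adaptive sampling. The usual remedy is a different estimator (van Hasselt, 2010; Nguyen et al., 2024). Here the estimator belongs to the agent, and the principal controls only the sampling.

Several of our tools are borrowed. Greedy play has been analyzed through level crossings of running means (Bayati et al., 2020). The martingale in our lower bound and our use of translation invariance descend from Robbins and Siegmund (1974) and Basu (1955). Random thresholds are a standard way to stabilize decisions (Dwork and Roth, 2014). We also use the weak-type argument of Burkholder (1966) and the Gaussian coupling of Sakhanenko (1984).

**Notations.** Throughout, $\ell=\lceil\log^2T\rceil$, and $\widetilde O$ hides powers of $\log T$. For the exploratory agent, hidden constants may depend on $K$ and on the model constants $c_0,\sigma_0$, and the power of $\log T$ is $O(K)$.

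## 2 Preliminaries

There are $K\ge2$ arms and $T\ge K$ rounds. In round $t$ the principal offers $\pi(t)\in\mathbb R^K_{\ge0}$. The agent then plays an arm $A_t$ and is paid $\pi_{A_t}(t)$.

The $n$-th play of arm $a$ gives the agent reward $R_{a,n}$ and the principal reward $X_{a,n}$. These $2K$ sequences, called *tapes*, are independent, and each is i.i.d. in $[0,1]$. The agent's rewards have mean $\mu_a$ and variance $\sigma_a^2$, and the principal's have mean $\theta_a$. The principal observes only $A_t$ and its own reward.

Let $S_a[n]=\sum_{i\le n}R_{a,i}$ and $\hat\mu_a[n]=S_a[n]/n$, with $\hat\mu_a[0]=0$. The *count* $N_a(t)$ is the number of plays of $a$ before round $t$. The agent's estimates are $\hat\mu_a(t)=\hat\mu_a[N_a(t)]$, and we write $M(t)=\max_a\hat\mu_a(t)$.

**Definition 2.1** (Liu and Ratliff, 2025). The agent *explores* in round $t$ if $A_t\notin\arg\max_a\{\hat\mu_a(t)+\pi_a(t)\}$. A *self-interested learning agent* never explores. An *exploratory learning agent* explores with probability at most $p_t=c_0\sqrt{\log(2t)/t}$, conditionally on the past and the current offer. Tie-breaking and exploration may otherwise depend arbitrarily on the past.

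**Regret.** Let $\mu^\star=\max_a\mu_a$, $\gamma_a=\mu^\star-\mu_a$ and $\Delta_a=\max_b(\theta_b+\mu_b)-(\theta_a+\mu_a)$. An informed agent must be paid $\gamma_a$ to play $a$, so we define
$$\mathrm{Reg}_T=T\max_a(\theta_a-\gamma_a)-\mathbb E\sum_{t=1}^T\big(\theta_{A_t}-\pi_{A_t}(t)\big).$$
The regret of round $t$ equals
$$\Delta_{A_t}+\mu_{A_t}-\mu^\star+\pi_{A_t}(t).\tag{1}$$

**Basic operations.** Our algorithms use three operations.

- To *force* $a$, offer $2$ on $a$ and nothing elsewhere.
- To *compare* $\hat\mu_b-\hat\mu_c$ with $z\in[-1,2]$, offer $3$ on $b$ and $3+z$ on $c$. Unless the agent explores, her choice certifies one of the two weak inequalities. Against an exploratory agent, repeat the offer for $\ell$ rounds and answer "$\ge$" if $b$ is played in a majority of them.
- A *binary search* makes $\ell$ comparisons. Suppose the searched quantity stays in an interval and each answer is true in some round. Then the output is within $1/T$ of that interval.

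## 3 Self-Interested Learning Agent

### 3.1 Algorithm Description

The algorithm is a phased elimination scheme with a period of *free play* in each phase. During free play the agent keeps sampling whichever eliminated arm she values most. An overestimated arm is therefore sampled until its estimate falls or its count reaches a cap. Arms that fall tend to do so early. By Wald's identity, an arm that reaches its cap then has very little selection bias.

Let $m_0$ be the least integer with $4^{m_0}\ge4\ell$, and let $J$ be the largest with $4K\cdot4^J\le T$. Put $\varepsilon_m=\ell^22^{-m}$. An arm $b$ eliminated with count $4^k$ has *level* $k_b=k$ and *caps*
$$\kappa_{b,m}=\min\{K2^{k+m},\,2\cdot4^m\},\qquad m\ge k.$$

**Algorithm 1.** Draw independent offsets $o_b$ uniformly from $[0,2^{-J}]$. Force every arm $4^{m_0}$ times and declare all arms active. For $m=m_0,\dots,J$, with active set $\mathcal A_m$:

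1. *Search.* Place $\mathcal A_m$ on a balanced binary tree with root $r$. Run a binary search along each edge, shifting its grid by a uniform number in $[0,1/T]$. Sum along paths to get estimates $d_a$ of $\mu_a-\mu_r$. Let $\hat\theta_a$ be the mean of $X_{a,1},\dots,X_{a,4^m}$. Mark $a$ if $\hat\theta_a+d_a$ is more than $2\varepsilon_m$ below the maximum over $\mathcal A_m$.
2. *Free play.* Offer $\varepsilon_m$ on every active arm and $o_b$ on every eliminated arm $b$. Stop when an active arm is played, or when some $b$ reaches count $\kappa_{b,m}$. In the second case $b$ is the *winner*, and a binary search gives an estimate $D_m$ of $\hat\mu_b-\hat\mu_r$. In the first case put $D_m=\max_ad_a+\varepsilon_m$. Whenever an arm reaches one of its caps, from this or an earlier phase, force it until its count exceeds that cap by exactly $\ell$. For a winner, do this after the search.
3. *Purchase.* The price of an active arm $a$ is $D_m-d_a+4\varepsilon_m$, clipped to $[0,2]$. If $m<J$, offer each active arm its price in turn until its count is $4^{m+1}$, and then eliminate the marked arms. If $m=J$, offer the root its price until the game ends.

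### 3.2 Main Result

**Theorem 3.1.** *Against a self-interested learning agent, Algorithm 1 has $\mathrm{Reg}_T=\widetilde O(\sqrt{KT})$ on every instance.*

The proof is in Appendix B. If the agent's rewards are identically zero, the principal faces an ordinary bandit problem. The usual $\Omega(\sqrt{KT})$ lower bound therefore applies (Lattimore and Szepesvári, 2020).

## 4 Exploratory Learning Agent

### 4.1 Origin of the Exponent

The following heuristic guides both proofs. Take two tied arms that the principal dislikes. Call one the *anchor* and sample it $N$ times. Call the other the *follower*, and let $W$ be its count times the difference of the two estimates. The larger estimate is then biased upward by about $\mathbb E|W|/N$.

Exploration makes $W$ take about $\sqrt T$ random steps. To keep $|W|\lesssim w$, the principal must bring it back about $\sqrt T/w^2$ times by further sampling. Each return takes more than $n$ plays with probability about $w/\sqrt n$. Giving up after $T^{2/3}$ plays makes its expected cost $wT^{1/3}$. The total cost is
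$$N+\frac{Tw}{N}+\frac{\sqrt T}{w}\,T^{1/3},$$
which is minimized at $w=T^{2/9}$ and $N=T^{11/18}$.

### 4.2 Algorithm Description

Let $u=\lfloor T^{1/18}\rfloor$ and set
$$w=\ell^2u^4,\quad \Lambda=\ell^8,\quad \nu_k=2\ell^{22k}u^{10},\quad N_-=\ell^{11K+6}u^{11},\quad N_+=u^{12}/\ell^{11},\quad t_j=\lceil j^2T/u^2\rceil .$$
For $1\le j<u$, *batch* $j$ consists of the rounds in $(t_j,t_{j+1}]$.

**Algorithm 2.**

1. *Screening.* Force every arm to count at least $u^{10}$. Obtain estimates $d_a$ of $\mu_a-\mu_1$ by binary search, and combine them with the principal's empirical means into estimates $\hat\Delta_a$. The *coarse price* of $a$ is $\max_bd_b-d_a+9\ell u^{-5}$. Draw $\chi$ uniformly from $[u^{-3},2u^{-3}]$. Call $a$ *cheap* if $\hat\Delta_a\le\chi$, and *costly* otherwise.
2. *Choosing a target.* Offer each cheap arm its coarse price until its count is at least $u^{14}$. Repeat the estimation among the cheap arms. Among them, let $\hat a$ maximize the estimate of $\theta_a+\mu_a$, and let $a_0$ maximize the estimate of $\mu_a$. Offer $\hat a$ its coarse price until round $t_1$.
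3. *Ordering.* List the costly arms as $a_1,a_2,\dots$ in uniformly random order. *Attempt* $k$ has anchor $a_k$ and followers $a_{k+1},a_{k+2},\dots$. Start attempt $0$.
4. *Batches.* In batch $j$, run cycles (Algorithm 3) until the current attempt has completed $j$ of them. If an attempt fails, start the next one, which must then complete $j$ cycles of its own. The rest of the batch is the *purchase period*. In it, binary search for the least offer on $\hat a$ that is accepted, again by majority votes. Then offer the result plus $\ell^3u^{-7}$.

The anchor and each follower $b$ have a planned count, or *plan*, $n_b$, initially zero. When attempt $k$ starts, all its followers become *live*, and their plans are raised to $\nu_k$ if smaller. For $k\ge1$ the anchor's plan is raised to $N_-$ if smaller. The cheap anchor $a_0$ has the fixed plan $u^{14}$ and is exempt from the additions and top-ups below.

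**Algorithm 3** (one cycle, with anchor $a$). Add $\ell u^8$ to the plans of the anchor and all followers. Wake all live followers. Then perform $u^4$ *ticks*, each consisting of these steps.

1. *Top up.* Add $\ell u^4$ to the same plans. While one of these arms is below its plan, force the one with the largest deficit.
2. *Test.* For each live follower $b$, let $n_{ab}=\min\{n_a,n_b\}$. If $\hat\mu_b-\hat\mu_a>6\ell/\sqrt{n_{ab}}$, the attempt *fails*. If $\hat\mu_b-\hat\mu_a<-6\ell/\sqrt{n_{ab}}$, *drop* $b$.
3. *Double.* If $n_a<\Lambda n_b$ for some awake live follower $b$, then double $n_a$, wake all live followers, and end the tick.
4. *Align.* For each awake live follower $b$, *release* $b$ if $n_b\ge N_+$. Otherwise draw $\zeta\sim\mathrm{Exp}(1)$ and test whether
$$\big|n_b(\hat\mu_b-\hat\mu_a)+\ell^2w\big|\le10w(1+\zeta).\tag{2}$$
If so, put $b$ to sleep. If not, grant it a *block* by adding $u^8$ to $n_b$.

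Dropped and released followers are no longer live. All tests are made by comparisons, and all offers are clipped to $[0,5]$.

**Padding.** We call the fixed additions to the plans *padding*. They total $2\ell u^8$ per cycle and absorb the agent's exploration. As a result, the tests are made at nearly the planned counts, whatever the agent does.

**Two-sided alignment.** A follower is sampled until it sits just below the anchor, even if it is already further below. This keeps the anchor's estimate close to the pooled mean of the tied arms. The pooled mean is nearly unbiased, because the rule looks only at differences of estimates.

**Random anchors.** If the agent's best arms are close but not tied, an inferior one is sometimes the anchor. The principal then pays less than the Stackelberg incentive, and this saving covers the bias.

Two lemmas capture the analysis. Let $F_k$ be the largest plan of a follower during attempt $k$, or zero if that attempt never starts or has no followers. Both lemmas assume the setting of Theorem 4.3 and large $T$.

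**Lemma 4.1.** *For every fixed $\chi$ and order, $\mathbb E\sqrt{F_k}\le L_k:=\ell^9\sqrt{\nu_k}$.*

**Lemma 4.2.** *Let $M_j$ be the value of $M(t)$ when the purchase period of batch $j$ begins. Then $\mathbb EM_j\le\mu^\star+\widetilde O(u^{-7})$.*

### 4.3 Main Result

**Theorem 4.3.** *Fix $K$, $c_0$ and $\sigma_0>0$. Suppose $\sigma_a\ge\sigma_0$ for all $a$. Against every exploratory learning agent, Algorithm 2 has $\mathrm{Reg}_T=\widetilde O(T^{11/18})$.*

The algorithm needs to know neither $c_0$ nor $\sigma_0$.

**Theorem 4.4.** *Fix $K\ge3$ and $c_0>0$. Let the agent play a uniformly random arm with probability $p=c_0/\sqrt T$, and the lowest-indexed maximizer otherwise. For all large $T$ and every algorithm, some instance whose agent rewards are Bernoulli with means in $[1/4,3/4]$ has*
$$\mathrm{Reg}_T=\Omega\big(T^{11/18}/\log^{1/9}T\big).$$
*This holds even if the principal knows $\theta$ and observes the agent's rewards.*

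Hence the minimax regret is $\widetilde\Theta(T^{11/18})$ for all fixed $K\ge3$, $c_0>0$ and $\sigma_0\in(0,2/5]$. Theorem 4.4 is proved in Appendix C and Theorem 4.3 in Appendix D.

## 5 Conclusion & Future Work

Measured against the Stackelberg value, an agent who only learns or only explores costs the principal at most logarithmic factors. An agent who does both raises the regret exponent from $1/2$ to $11/18$.

Several questions remain. Theorem 4.3 assumes a lower bound on the variances and does not optimize the dependence on $K$. Our lower bound does not cover $K=2$. For exploration rates $t^{-\alpha}$ with $1/3<\alpha<7/12$, taking $p=T^{-\alpha}$ in Appendix C gives $\widetilde\Omega(T^{7/9-\alpha/3})$, but we prove a matching bound only for $\alpha=1/2$. Linear rewards also remain to be studied under this benchmark.

## Appendix A. Construction of the Nice Event

We assume throughout that $T$ is sufficiently large. An event is *negligible* if its probability is $T^{-\omega(1)}$. All variables whose expectations we take have second moments polynomial in $T$. Negligible events therefore contribute $T^{-\omega(1)}$, and we omit these terms.

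Let $\mathcal E_0$ be the following event: among the first $T$ entries of each tape, any $r$ consecutive entries have a sum within $\ell\sqrt r$ of its mean. By Hoeffding's inequality its complement is negligible. On $\mathcal E_0$,
$$|\hat\mu_a[n]-\mu_a|\le\frac{\ell}{\sqrt n},\qquad|\hat\mu_a[n+r]-\hat\mu_a[n]|\le\frac{\ell\sqrt r+r\ell/\sqrt n}{n+r}\le\frac{2\ell\sqrt r}{n}.\tag{3}$$

## Appendix B. Omitted Proof for the Self-Interested Learning Agent

### B.1 Notations

If $J<m_0$, then $T=O(K\ell)$ and the theorem is trivial. So assume $J\ge m_0$.

Steps 1 and 2 play an active arm at most $4\ell+1$ times. As long as prices are accepted, every active arm therefore starts phase $m$ with count exactly $4^m$. No count exceeds $3\cdot4^J$ before the last purchase, so that purchase begins before round $T$.

On $\mathcal E_0$, each edge search has error at most $3\ell2^{-m}$, and the tree has depth at most $\log_2K$. Thus $d_a$ and $\hat\theta_a+d_a$ have errors at most $\varepsilon_m/2$. An optimal arm is never marked. Active arms satisfy $\Delta_a\le6\varepsilon_m$, and eliminated arms satisfy $\Delta_b\le12\varepsilon_{k_b}$.

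The *floor* $f_m$ is $\varepsilon_m$ plus the largest active estimate after step 1. The *score* of $b$ at count $n$ is $s_b(n)=\hat\mu_b[n]+o_b$. Because of the offsets, almost surely no score equals a floor or a score of another arm. By (3), the floors decrease, and $f_m$ exceeds all later scores of the arms in $\mathcal A_m$.

A count $n\ge4^{k_b}$ is *open* for $b$ if it lies in none of the intervals $[\kappa_{b,i},\kappa_{b,i}+\ell)$. Free plays of $b$ are made exactly from open counts. For a fixed phase $m$, and arms $b,c$ eliminated before it, define
$$I_b=\min\{s_b(n):n<\kappa_{b,m}\text{ open}\},\qquad x_b=\max\Big\{f_m,\max_{c\ne b}I_c\Big\}.$$
Let $\tau_b$ be the first open $n<\kappa_{b,m}$ with $s_b(n)<x_b$. If there is one, $b$ *loses*. Otherwise put $\tau_b=\kappa_{b,m}$ and say that $b$ *wins*. At most one arm wins. Let $Y_m=\hat\mu_b[\kappa_{b,m}]$ if $b$ wins, and $Y_m=f_m$ if no arm wins.

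Step 1 starts from fixed counts and almost surely meets no ties. Hence the active sets, levels and floors are functions of the principal's tapes, the grid shifts, and the agent's tapes up to elimination. Let $\mathcal G$ be the $\sigma$-field generated by these data, and use the same functions as definitions off $\mathcal E_0$. Given $\mathcal G$, the offsets and the remaining tape entries keep their original independent laws.

### B.2 Proof of Theorem 3.1

Put $P_m=3\cdot4^m|\mathcal A_m|$ for $m<J$, and $P_J=T-\sum_{m<J}P_m$. These numbers are $\mathcal G$-measurable.

Searches, forced plays, and free plays of active arms take $\widetilde O(K)$ rounds, each with regret $\widetilde O(1)$. Up to $\widetilde O(K)$, the number $P_m$ therefore counts the purchases of phase $m<J$. Likewise, $P_J$ counts the purchases of phase $J$ together with all free plays of eliminated arms.

By Lemma B.1, a purchase in phase $m$ has regret at most $Y_m-\mu^\star+O(\varepsilon_m)$. The same lemma and (3) give $\mu_b\le Y_J+2\varepsilon_{k_b}$. By (1), a free play of $b$ then has regret at most $Y_J-\mu^\star+O(\varepsilon_{k_b})$. With $\tau_b$ taken in phase $J$,
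$$\mathrm{Reg}_T\le\sum_m\mathbb E\big[P_m\big(Y_m-\mu^\star+O(\varepsilon_m)\big)\big]+O\Big(\mathbb E\sum_b\varepsilon_{k_b}(\tau_b-4^{k_b})\Big)+\widetilde O(K).$$
By Lemma B.3 this is $\widetilde O(K2^J+T2^{-J})=\widetilde O(\sqrt{KT})$. ∎

### B.3 Supporting Lemmas

**Lemma B.1.** *On $\mathcal E_0$, free play in phase $m$ stops with every eliminated arm $b$ at count $\tau_b$. During the following purchase, all estimates are at most $Y_m+\varepsilon_m$, every price is accepted, and each round has regret at most $Y_m-\mu^\star+O(\varepsilon_m)$.*

*Proof.* We use induction on $m$. Consider a free play of $b$ in a phase $i\le m$. Its score was at least $f_i\ge f_m$. It was also at least the score of every arm $c$ already eliminated, and hence at least $I_c$. For $c$ still active at that time, $f_i>I_c$. So the score was at least $x_b$, and the count of $b$ is at most $\tau_b$.

If an active arm ends free play, then all scores are below $f_m\le x_b$, so every count equals $\tau_b$.

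Suppose instead that $c$ reaches $\kappa_{c,m}$. At some moment $c$ was played from score $I_c$. The floor and the scores of the other eliminated arms were then below $I_c$. Arms eliminated later enter with scores below that floor. None of these arms is played freely afterwards, because the score of $c$ remains at least $I_c$. Thus each $b\ne c$ has score below $I_c\le x_b$, and its count is $\tau_b$.

In the first case all estimates stay below $f_m=Y_m$. In the second case $c$ stays below $Y_m+\ell/\kappa_{c,m}$. All other arms stay below
$$I_c\le s_c(\kappa_{c,m}-1)\le Y_m+1/\kappa_{c,m}+2^{-J}.$$
Since $\kappa_{c,m}\ge2^m$, these bounds are at most $Y_m+\varepsilon_m$.

In both cases $|D_m-d_a-(Y_m-\mu_a)|\le2\varepsilon_m$. So the price of $a$ is accepted and is at most $Y_m-\mu_a+6\varepsilon_m$. Now apply (1). ∎

**Lemma B.2.** *Let $U$ be a random walk with $U_0=h\ge0$ and i.i.d. steps in $[-1,1]$ of mean $\delta$. Let $\tau$ be a bounded stopping time with $U_\tau\ge-r$, where $r\ge1$. Then $|\delta|\,\mathbb E[\tau;U_\tau<0]\le5(h+r)$.*

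*Proof.* For $\delta\le0$ this follows from Wald's identity. Let $\delta>0$ and $\varphi(\lambda)=\mathbb Ee^{-\lambda(U_1-U_0)}$, and note that $|\varphi'''|\le\varphi''$. Let $\mathbb E_\lambda$ refer to steps tilted by the density $e^{-\lambda x}/\varphi(\lambda)$. For $\lambda\ge0$,
$$\mathbb E[\tau;U_\tau<0]=\mathbb E_\lambda\big[\tau\varphi(\lambda)^\tau e^{\lambda(U_\tau-h)};U_\tau<0\big]\le\mathbb E_\lambda[\tau\varphi(\lambda)^\tau].$$

If $\varphi(1)\ge1$, choose $\lambda\in(0,1]$ with $\varphi(\lambda)=1$. Taylor's formula gives $\lambda\delta=\int_0^\lambda(\lambda-s)\varphi''(s)\,ds$ and $\lambda\varphi'(\lambda)=\int_0^\lambda s\varphi''(s)\,ds$. Hence $\delta\le e\varphi'(\lambda)$. The tilted drift is $-\varphi'(\lambda)$, so Wald's identity gives $\varphi'(\lambda)\mathbb E_\lambda\tau\le h+r$.

If $\varphi(1)<1$, then $\delta>\int_0^1(1-s)\varphi''(s)\,ds\ge\varphi''(0)/e$. Therefore $\varphi(1/4)\le1-\delta/4+\varphi''(0)/16\le1-\delta/13$. It follows that $\tau\varphi(1/4)^\tau\le5/\delta$. ∎

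**Lemma B.3.** *For every $m$, $\mathbb E[Y_m\mid\mathcal G]\le\mu^\star+O(\varepsilon_m)$. In phase $J$, $\mathbb E\sum_b\varepsilon_{k_b}(\tau_b-4^{k_b})=\widetilde O(K2^J)$.*

*Proof.* Fix $b$ and write $k=k_b$. Condition on $\mathcal G$, the offsets and the other tapes, which fixes $x_b$. For $n\ge4^k$, the process $U(n)=S_b[n]-n(x_b-o_b)$ is a random walk with drift $\delta=\mu_b+o_b-x_b$.

If $U(4^k)<0$ then $\tau_b=4^k$, and if $x_b<o_b$ then $b$ cannot lose. Otherwise the steps lie in $[-1,1]$ and $U(\tau_b)\ge-\ell-1$. On $\mathcal E_0$, losing requires $\delta\le\ell2^{-k}$, and then $U(4^k)\le2\ell2^k$. Lemma B.2 gives
$$|\delta|\,\mathbb E[\tau_b-4^k;\ b\text{ loses},\ \mathcal E_0]\le20\ell2^k.\tag{4}$$

Let $\tilde S[n]=S_b[n]-n\mu_b=U(n)-n\delta$. On $\mathcal E_0$ a loser satisfies $-\tilde S[\tau_b]\le|\delta|(\tau_b-4^k)+3\ell2^k$. Wald's identity and (4) now give
$$\mathbb E\big[\tilde S[\kappa_{b,m}];\ b\text{ wins}\big]=\tilde S[4^k]-\mathbb E\big[\tilde S[\tau_b];\ b\text{ loses}\big]\le24\ell2^k .$$
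So each arm with cap $K2^{k+m}$ contributes at most $24\ell2^{-m}/K$ to $\mathbb E[Y_m-\mu^\star\mid\mathcal G]$. If the winner has cap $2\cdot4^m$, or there is no winner, then $Y_m\le\mu^\star+2\varepsilon_m$ by (3). This proves the first claim.

For the second claim, the winner contributes at most $\ell^2K2^J$. Since $x_b$ does not depend on $o_b$, the drift $\delta$ is uniform on an interval of length $2^{-J}$. Averaging $\min\{T,20\ell2^k/|\delta|\}$ over that interval gives $\widetilde O(2^{k+J})$. By (4), each loser contributes $\widetilde O(2^J)$. ∎

## Appendix C. Omitted Proof of the Lower Bound

We prove Theorem 4.4. Arms $1$ and $2$ have $\theta_a=0$ and Bernoulli$(\mu)$ agent rewards. All other arms have $\theta_a=1$ and Bernoulli$(1/4)$ agent rewards. For $\mu\in[1/4,3/4]$ we have $\mu^\star=\mu$ and $\Delta_1=\Delta_2\ge1/2$.

Draw $\mu$ from the $\mathrm{Beta}(\beta,\beta)$ law with $\beta=\lceil100\log T\rceil$. This is the law of the median of $2\beta-1$ uniform variables, so $\mathbb P(\mu\notin[1/4,3/4])\le T^{-10}$.

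Let $N_b,S_b$ be the count and reward sum of arm $b$ before round $t$, and let $N=N_1+N_2$. Put
$$n_t=\max\{N,1\},\qquad m_t=\frac{S_1+S_2+\beta}{N+2\beta},\qquad W_t=S_1-N_1m_t .$$
Then $m_t$ is the posterior mean of $\mu$ given the whole history. Define
$$\Phi=\mathbb En_{T+1}+\sum_{t=1}^T\mathbb E\frac{|W_t|}{n_t}.$$

**Step 1: some instance has regret at least $\Phi/2-\widetilde O(\sqrt T)$.** The payment is at least $M(t)-\hat\mu_{A_t}(t)-\mathbf 1\{\text{the agent explores}\}$. Also,
$$\sum_t\mathbb E|\hat\mu_{A_t}(t)-\mu_{A_t}|\le\sum_a\sum_{n<T}\mathbb E|\hat\mu_a[n]-\mu_a|=O(\sqrt T).$$
By (1), for each $\mu\in[1/4,3/4]$,
$$\mathrm{Reg}_T\ge\mathbb E_\mu\Big[\tfrac12n_{T+1}+\sum_t(M(t)-\mu)\Big]-O(\sqrt T).$$
The bracket is $O(T)$, so we may average it over the full prior with error $o(1)$. In that average, $\mu$ can be replaced by $m_t$.

For $N\ge1$, let $\bar\mu=(S_1+S_2)/N$. Then
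$$N(M(t)-\bar\mu)\ge\min\{N_1,N_2\}\,|\hat\mu_1-\hat\mu_2|\ge|S_1-N_1\bar\mu|,\qquad N|\bar\mu-m_t|\le\beta .$$
Hence $M(t)-m_t\ge(|W_t|-2\beta)/n_t$, and this also holds when $N=0$. Finally, $N$ dominates a $\mathrm{Bin}(t-1,2p/K)$ variable. So $\mathbb E[1/n_t]\le K/(pt)$, and $\sum_t\mathbb E[2\beta/n_t]=\widetilde O(\sqrt T)$.

**Step 2: an upper bound on $\mathbb E|W|$.** We have $|W_t|\le n_t$ and $|W_t|\le2|S_1-N_1\mu|+|S_2-N_2\mu|+\beta$. By Hoeffding's inequality, $W_t^2=O(n_t\log T)$ except with probability $O(T^{-3})$.

Choose $s\in(T/2,T]$ with $\mathbb E[|W_s|/n_s]\le2\Phi/T$. Write $|W|=(W^2/n)^{1/3}(|W|/n)^{1/3}n^{2/3}$. Hölder's inequality gives
$$\mathbb E|W_s|=O\big(\Phi\,T^{-1/3}\log^{1/3}T\big).\tag{5}$$

**Step 3: a lower bound on $\mathbb E|W|$.** A play of arm $1$ or arm $2$ with reward $R$ changes $W_t$ by
$$\frac{N_2+2\beta}{N+2\beta+1}(R-m_t)\qquad\text{or}\qquad-\frac{N_1}{N+2\beta+1}(R-m_t),$$
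respectively. These increments have conditional mean zero and absolute value at most $1$. At least one of the two coefficients has absolute value at least $1/3$, and that arm is played with probability at least $p/K$.

Let $v=\max\{1,256\Phi^2/T\}$ and $f(x)=\sqrt{x^2+v^2}$. The function $f$ is convex, with $f''\ge1/(12v)$ on $[-2v,2v]$. Thus $f(W_t)$ is a submartingale. Its drift is $\Omega(p/v)$ whenever $|W_t|\le v$ and $m_t\in[1/8,7/8]$.

The condition on $m_t$ fails with probability at most $2T^{-10}$, because its failure requires posterior mass at least $1/2$ outside $[1/4,3/4]$. For the condition on $W_t$, Markov's inequality gives
$$\sum_t\mathbb P(|W_t|>v)\le T\,\mathbb P(n_{T+1}>16\Phi)+\frac{16\Phi}{v}\sum_t\mathbb E\frac{|W_t|}{n_t}\le\frac T8 .$$
Summing the drift over $t<s$ yields
$$\mathbb E|W_s|\ge\mathbb Ef(W_s)-f(0)=\Omega(pT/v).\tag{6}$$

Together, (5) and (6) give $v\Phi=\Omega(T^{5/6}/\log^{1/3}T)$. If $v=1$, then $\Phi\le\sqrt T$, which is impossible for large $T$. Hence $\Phi^3=\Omega(T^{11/6}/\log^{1/3}T)$, and Step 1 completes the proof. ∎

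## Appendix D. Omitted Proof for the Exploratory Learning Agent

### D.1 Notations and Basic Properties

Put
$$\xi=\ell^2u^{-7},\qquad\eta=\ell/\sqrt{N_-},\qquad\rho_k=20\ell/\sqrt{\nu_k},\qquad L=\ell^{11K}u^5 .$$
Then $\sum_{k<K}L_k\le L$, $L_k\rho_{k+1}=20/\ell$ and $L\eta=o(1)$. By (3), an estimate with count at least $n$ moves by at most $w/n$ over $4\ell u^8$ further plays. For counts at least $N_-$ this movement is at most $\xi$. After round $t_1$, each cheap estimate stays within $\xi/2$ of its mean.

Let $\mathcal E$ be the event that $\mathcal E_0$ holds, every $\zeta$ is at most $\ell$, and every interval $I$ of rounds contains at most $2\sum_{t\in I}p_t+\ell/10$ explorations. By the martingale Chernoff bound, its complement is negligible. All pathwise statements below are made on $\mathcal E$.

A batch contains at most $\ell u^8/4$ explorations, and the whole game contains $\widetilde O(u^9)$. Fewer than a third of the rounds of any comparison are explorations, so each answer is true in one of its rounds. Consequently:

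- $|\hat\Delta_a-\Delta_a|\le8\ell u^{-5}$ for every arm.
- Coarse prices are accepted unless the agent explores, and they are at most $\gamma_a+15\ell u^{-5}$.
- $\Delta_{\hat a}\le\xi$, and $\mu_{a_0}$ is within $\xi$ of the largest cheap mean.

Follower plans never exceed $2N_+$, and plans of costly anchors never exceed $u^{12}$. At most $\log_2T+2KN_+/u^8<u^4-2$ ticks of a cycle contain a doubling or a block. After a tick with neither, all live followers sleep for the rest of the cycle.

**Lemma D.1.** *Let $a$ be the current anchor. Let $Y_j$ be its estimate when the purchase period of batch $j$ begins.*

*(a) During the tests of a tick, each topped-up arm $b$ has count in $[n_b,n_b+5K\ell]$. Test (2) is therefore decided correctly up to an error $\ell^2/2$ in its left side. This holds whether the topped-up arms' estimates are taken at their actual or their planned counts.*

*(b) If $b$ causes failure, then $\mu_b-\mu_a\ge3\ell/\sqrt{n_{ab}}$. If $b$ is dropped, then $\mu_a-\mu_b\ge3\ell/\sqrt{n_{ab}}$, and $\hat\mu_b\le\hat\mu_a$ from then on. If neither happens, then $|\mu_b-\mu_a|\le9\ell/\sqrt{n_{ab}}$.*

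*(c) When the purchase period begins, every live follower satisfies $0\le Y_j-\hat\mu_b\le3\ell^2w/n_b$. The maximum $M_j$ is attained by the anchor, an earlier anchor, a cheap arm or a released follower. In particular, $M_j\le\mu^\star+\eta$.*

*(d) The price found in that period is at most $M_j-\mu_{\hat a}+2\ell\xi$. It is accepted whenever the agent does not explore.*

*Proof.* We argue by induction over time.

(a) Costly arms have counts below $\nu_0$ at round $t_1$. By (d), a purchase period adds at most $\ell u^8/2$ to their counts. Hence every deficit exceeds $\ell u^4/2$ when a top-up begins.

A top-up lasts at most $2Ku^{12}$ rounds, all after round $u^{16}$. It thus contains at most $\ell u^4/2$ explorations, so each arm is forced at least once. When $b$ is last forced, its deficit $d$ is the largest. The top-up then ends within $2Kd+\ell$ rounds, which contain at most $d+\ell$ explorations. So $b$ exceeds its plan by at most $\ell+1$. The tests take at most $4K\ell$ further rounds, and one play moves an estimate with count $n$ by at most $1/n$.

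(b) Throughout the test, and at all later times, both estimates are within $\ell/\sqrt{n_{ab}}$ of their means.

(c) When $b$ last fell asleep, (2) and $\zeta\le\ell$ gave $n_b(\hat\mu_a-\hat\mu_b)\in[\frac12\ell^2w,\frac32\ell^2w]$. No doubling has occurred since. The anchor moves by at most $w/n_b$ until the cycle ends, and $b$ moves by at most $w/n_b$ until the batch ends. This gives the stated bounds and shows that $b$ stays below $Y_j$ throughout the purchase period. Dropped followers stay below the anchor by (b). All remaining arms have count at least $N_-$.

(d) While each costly arm has had at most $\ell u^8/2$ plays in this period, the preceding argument gives $|M(t)-M_j|\le\xi$. The acceptance threshold $M(t)-\hat\mu_{\hat a}(t)$ is then within $2\xi$ of $M_j-\mu_{\hat a}$. The added margin $\ell\xi$ ensures acceptance. So costly arms are played only in the $\ell^2$ search rounds or through exploration, and the assumed bound on their plays persists. ∎

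The cycles of a batch take $O(u^{12})$ rounds, so they finish within that batch.

### D.2 Proof of Theorem 4.3

Explorations cost $\widetilde O(u^9)$ in total. Before round $t_1$, forcing and searching cost $O(u^{10})$. Sampling the cheap arms costs $O(u^{14}\cdot u^{-3})$. The remaining rounds before $t_1$ cost $O(u^{16}\cdot\ell u^{-5})$.

Let $F=\max_kF_k$. Every costly plan is at most $N_-+2\Lambda F+\widetilde O(u^9)$. So all cycles together take $O(N_-+\Lambda F)$ rounds, each with regret $O(1)$. Lemma 4.1 gives $\mathbb EF\le\sqrt{2N_+}\,L=\widetilde O(u^{11})$.

By (1) and Lemma D.1(d), an accepted purchase in batch $j$ has regret at most $M_j-\mu^\star+\widetilde O(u^{-7})$. We may also charge $M_j-\mu^\star\ge-1$ to every other round of the batch, at a cost of $1$ per such round. Therefore
$$\mathrm{Reg}_T\le\widetilde O(u^{11})+\sum_j(t_{j+1}-t_j)\,\mathbb E[M_j-\mu^\star].$$
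Lemma 4.2 and $T\le2u^{18}$ finish the proof. ∎

### D.3 Proof of Lemma 4.1

We use induction on $k$, with $F_{-1}=L_{-1}=0$. Fix a follower $b$ of attempt $k$. Let $a=a_k$, $\delta=|\mu_b-\mu_a|$ and $\epsilon=\ell^{-3}$.

**Reduction to small drift.** The total padding in an attempt is at most $2\ell u^9\le\nu_k/10$. If step 4 is never applied to $b$, its plan stays below $2\max\{\nu_k,F_{k-1}\}$, and we set $n^\circ=n^*=0$.

Otherwise, let $n^\circ\le2\max\{\nu_k,F_{k-1}\}$ be its count when step 4 is first applied to it. Let $n^*$ be its count at the first later moment when one of the following holds:

- $b$ is no longer live;
- the attempt or the game has ended;
- its count is at least $\epsilon^2/\delta^2$.

By Lemma D.1(b), a block is granted only if $n_b\le81\ell^2/\delta^2$. So the final plan of $b$ is at most $83\ell^8n^*$. It suffices to prove
$$\mathbb E\sqrt{n^*}\le\ell^3\big(1+\mathbb E\sqrt{n^\circ}\big).\tag{7}$$
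Indeed, summing over $b$ then gives $\mathbb E\sqrt{F_k}=O\big(\ell^7(\sqrt{\nu_k}+L_{k-1})\big)\le L_k$.

**A martingale.** Split the time between counts $n^\circ$ and $n^*$ into *legs*. A new leg starts at the end of the first top-up after each waking. There are at most $2u$ legs, and at most $\log_2T$ of them follow a doubling.

Let $y$ be the anchor's estimate at the start of the current leg, and let $n$ be the current count of $b$. Put
$$U=S_b[n]-ny+\ell^2w .$$
Let $Z$ start at zero. At each play of $b$ with reward $R$, add $\mathrm{sgn}(U)(R-\mu_b)$ to $Z$. Here $U$ is evaluated just before the play, and $\mathrm{sgn}(0)=1$.

Then $Z$ is a martingale with steps bounded by $1$ and conditional variance $\sigma_b^2$ per play. By Azuma's inequality, outside a negligible event it changes by at most $\ell\sqrt r$ over any $r$ consecutive plays.

**A pathwise bound.** Whenever step 4 is applied to $b$, we have $n_a\ge\Lambda n_b$. Between two such applications, $b$ receives $O(\ell u^8)$ plays. Hence the anchor's count at the start of the current leg is at least $\Lambda n/4$. For $n<n^*$ it follows that
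$$|y-\mu_a|\le2\epsilon/\sqrt n,\qquad|y-\mu_b|\le3\epsilon/\sqrt n .$$
In particular, within a leg $U$ changes by at most $w$ over any $4\ell u^8$ plays of $b$. We now bound all changes of $|U|-Z$.

- *Initial value.* Since $b$ passed step 2, initially $|U|\le8\ell\sqrt{n^\circ}$.
- *Blocks.* At each test (2), the quantity inside the absolute value is within $w$ of $U$. When a block is granted, we thus have $|U|\ge8w$. So $U$ keeps its sign from the end of the preceding top-up to the end of the next. Each play in that period changes $|U|-Z$ by at most $3\epsilon/\sqrt n$. The total is at most $7\epsilon\sqrt{n^*}$.
- *The rest of a leg.* After its blocks, a leg has at most $4\ell u^8$ plays of $b$. Over these, $|U|$ and $Z$ each change by at most $w$. The total is at most $4uw\le4\ell^2\sqrt{n^\circ}$.
- *Changes of $y$.* After a doubling, $U$ jumps by at most $4\epsilon\sqrt n$. Each of the at most $u$ other changes moves $y$ by at most $\xi$. Their total effect is at most $un^*\xi\le\epsilon\sqrt{n^*}$, because $n^*\le3N_+$.

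Let $Z^*$ be the value of $Z$ at count $n^*$. Since $|U|\ge0$, these bounds give
$$Z^*\ge-5\ell^2\sqrt{n^\circ}-\ell^{-2}\sqrt{n^*}.$$
Since $\mathbb EZ^*=0$, it follows that
$$\mathbb E|Z^*|\le10\ell^2\,\mathbb E\sqrt{n^\circ}+2\ell^{-2}\,\mathbb E\sqrt{n^*}.\tag{8}$$

**Conclusion.** For $x\ge1$, let $Z'$ be the final value of $Z$ when it is also stopped on reaching $|Z|\ge x$. Then $\mathbb E(Z')^2\le(x+1)\mathbb E|Z^*|$. Doob's and Markov's inequalities give
$$\mathbb P\big(\sigma_b\sqrt{n^*-n^\circ}\ge x\big)\le\mathbb P(\max|Z|\ge x)+\frac{\mathbb E(Z')^2}{x^2}\le\frac{3\,\mathbb E|Z^*|}{x}.$$
Integrating over $x\in[1,\sqrt T]$ yields $\sigma_0\mathbb E\sqrt{n^*-n^\circ}\le1+2\log T\cdot\mathbb E|Z^*|$. Substitute (8) and move the term in $\mathbb E\sqrt{n^*}$ to the left. This proves (7). ∎

### D.4 Proof of Lemma 4.2

**Fixing the cheap arms.** Consider the variant of the algorithm that calls $a$ cheap when $\Delta_a\le\chi$. It agrees with the real algorithm unless $\chi$ is within $8\ell u^{-5}$ of some $\Delta_a$. This event has probability $\widetilde O(u^{-2})$. For both algorithms $|M_j-\mu^\star|\le\ell u^{-5}$, so their values of $\mathbb EM_j$ differ by $\widetilde O(u^{-7})$.

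We may therefore analyze the variant with $\chi$ fixed. Its set of cheap arms is deterministic, and Lemmas 4.1 and D.1 apply unchanged. Let $\gamma_0$ be the least value of $\gamma_a$ over cheap arms, and let $g=\ell^2u^{-6}$.

Suppose $\gamma_{a_k}\le\gamma$ for a constant $\gamma$. Lemma D.1(b), Lemma 4.1 and Markov's inequality give
$$\mathbb P(\text{attempt }k\text{ fails})\le L_k\gamma,\qquad\mathbb P(\text{some release occurs})\le L/\sqrt{N_+}=\widetilde O(u^{-1}).\tag{9}$$

**Case 1: $\gamma_0\le\rho_1$.** Attempt $0$ fails with probability at most $L_0(\gamma_0+\xi)=o(1)$. We use Lemma D.1(c) in three situations.

- With no failure and no release, $M_j\le\mu^\star-\gamma_0+\xi$.
- With a release but no failure, $M_j\le\mu^\star+\ell/\sqrt{N_+}$.
- In all cases, $M_j\le\mu^\star+\eta$.

Hence
$$\mathbb EM_j-\mu^\star\le-\gamma_0/2+\xi+\ell L/N_++\eta L_0(\gamma_0+\xi)\le\widetilde O(u^{-7}).$$

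**Case 2: $\gamma_0>\rho_1$, and some costly arm $c$ has $g<\gamma_c\le\rho_2$.** Fix the order. Let $a$ be its first arm with $\gamma_a\le3\eta$. Let $H$ be the event that some follower's plan reaches $N_-/\Lambda$. By Lemma 4.1, $\mathbb P(H)\le\ell^4L/\sqrt{N_-}$.

Off $H$ there is no doubling and no release. Moreover, the attempt anchored at $a$ cannot fail, by Lemma D.1(b). After $j$ cycles, a costly anchor has the deterministic plan $q=N_-+2j\ell u^8$. Cheap arms and the anchors before $a$ have estimates at most $\mu^\star-2\eta$.

The variable $Y'=\hat\mu_a[q]+\gamma_a$ has mean $\mu^\star$ and is at least $\mu^\star-\eta$. Thus $M_j\le Y'+\xi$ off $H$, whether or not $a$ has become the anchor. On $H$ we have $M_j\le Y'+2\eta$. For every order, therefore,
$$\mathbb EM_j-\mu^\star\le\xi+2\eta\,\mathbb P(H)\le u^{-6}.$$

Now suppose the order starts with $c$. Let $H'$ be the union of $H$ and the failure of attempt $1$. By (9), $\mathbb P(H')\le\mathbb P(H)+L_1\gamma_c\le1/4$. Off $H'$ we have $M_j\le\hat\mu_c[q]+\xi$, because all cheap estimates lie below $\mu_c-\eta$. On $H'$ we have $M_j\le\hat\mu_c[q]+\gamma_c+2\eta$. For these orders,
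$$\mathbb EM_j-\mu^\star\le-\tfrac34\gamma_c+u^{-6}+2\eta L_1\gamma_c\le-g/2 .$$
Such orders have probability at least $1/K$. Averaging gives $\mathbb EM_j-\mu^\star\le u^{-6}-g/(2K)<0$.

**Case 3: $\gamma_0>\rho_1$, and every costly arm has $\gamma_b\le g$ or $\gamma_b>\rho_2$.** Let $G=\{b:\gamma_b\le g\}$. Fix the order, and let $a=a_k$ be its first arm in $G$.

*Arms outside $G$ do not affect the plans on $G$.* The anchor of an attempt $i<k$ has $\gamma_{a_i}>\rho_{i+1}$. By Lemma D.1(b), an arm of $G$ gets a block in that attempt only if its plan is at most $\nu_{i+1}/4$. Inductively, its plan stays below $\nu_{i+1}$. So if attempt $k$ starts, $a$ has plan $N_-$ and the other arms of $G$ have plan $\nu_k$.

Since $g<3\ell/\sqrt{2N_+}$, attempt $k$ never fails and drops no arm of $G$. A follower outside $G$ that survives step 2 has plan at most $\nu_2/4$. Such a follower never causes a doubling and is never released. Thus the plans on $G$ are governed by the padding and by steps 3 and 4 applied within $G$.

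*A Gaussian process.* We use the following theorem of Sakhanenko (1984), as stated by Waudby-Smith et al. (2025, Section 2). Let $V_1,\dots,V_T$ be i.i.d. and centered with variance $\sigma^2$, and suppose $\lambda\mathbb E[|V_1|^3e^{\lambda|V_1|}]\le\sigma^2$. Then they can be coupled with a standard Gaussian random walk $B$ so that, for a universal $c>0$,
$$\mathbb P\Big(\max_{n\le T}\Big|\sum_{i\le n}V_i-\sigma B(n)\Big|\ge z\Big)\le(1+\lambda\sigma\sqrt T)\,e^{-c\lambda z}.$$
When $|V_1|\le1$, the value $\lambda=1/2$ is admissible. We thus obtain independent Gaussian walks $B_b$ for $b\in G$, independent of the variables $\zeta$. Outside a negligible event,
$$|S_b[n]-n\mu_b-\sigma_bB_b(n)|\le\ell\qquad\text{for all }n\le T.$$

Now run $j$ cycles on $G$ from the initial plans above, omitting step 2. Use exact tests, with $\hat\mu_b$ replaced by $\mu_b+\sigma_bB_b(n_b)/n_b$. Use the same variables $\zeta$ as attempt $k$, indexed by cycle, tick and arm. This process is defined whether or not attempt $k$ ever starts. Let $(n_b)$ be its final plans, and put
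$$\Xi=\frac{\sum_{b\in G}B_b(n_b)/\sigma_b}{\sum_{b\in G}n_b/\sigma_b^2}.$$
Since $n_b\le n_a$, we have $|\Xi|\le\ell^2/\sqrt{n_a}\le\ell\eta$ outside a negligible event.

*The pooled error $\Xi$ has mean zero.* Adding drift $x/\sigma_b$ to each $B_b$ shifts all estimates by $x$, so it changes no test. For a fixed vector $\mathbf n$, the event $E_{\mathbf n}$ that the final plans equal $\mathbf n$ depends on $B_b$ only up to step $n_b$. By the Gaussian change of measure,
$$\mathbb E\Big[\mathbf 1_{E_{\mathbf n}}\exp\Big(x\sum_b\frac{B_b(n_b)}{\sigma_b}-\frac{x^2}2\sum_b\frac{n_b}{\sigma_b^2}\Big)\Big]=\mathbb P(E_{\mathbf n})\qquad\text{for all }x.$$
Differentiating at $x=0$ gives $\mathbb E[\Xi;E_{\mathbf n}]=0$. Hence $\mathbb E\Xi=0$.

*The two processes usually agree.* Call a Gaussian test (2) a *near miss* if its two sides differ by at most $\ell^2$. Because $\zeta$ is exponential, the conditional probability of a near miss is at most $\ell^2/w=u^{-4}$ times the conditional probability of falling asleep. Followers fall asleep at most $2Ku$ times in total. So a near miss occurs with probability $O(u^{-3})$.

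If there is no near miss, the real attempt $k$ makes the same decisions as the Gaussian process. This follows by induction over ticks, since by Lemma D.1(a) the tested quantities differ by at most $\ell^2/2+2\ell<\ell^2$.

*Conclusion.* We claim that
$$M_j\le\mu^\star+\Xi+\widetilde O(u^{-7})+\widetilde O(u^{-6})\,\mathbf 1\{\text{release}\}+2\ell\eta\,\mathbf 1\{\text{near miss}\},\tag{10}$$
where "release" refers to the real run. There are four possibilities.

- If there is a near miss, use $M_j\le\mu^\star+\eta$ and $|\Xi|\le\ell\eta$.
- Otherwise, suppose the maximizing arm in Lemma D.1(c) lies outside $G$. This is always so if attempt $k$ has not started. Then $M_j\le\mu^\star-\rho_2+\eta\le\mu^\star+\Xi$.
- Otherwise, suppose an arm of $G$ has been released. Then $n_a\ge N_+$, so $M_j\le\mu^\star+\ell/\sqrt{N_+}$ and $|\Xi|\le\ell^2/\sqrt{N_+}$.
- Otherwise $M_j=Y_j$, and all followers in $G$ are live. Lemma D.1 gives $Y_j\le\mu_b+\sigma_bB_b(n_b)/n_b+4\ell^2w/n_b$ for every $b\in G$. Averaging with weights proportional to $n_b/\sigma_b^2$ gives $Y_j\le\mu^\star+\Xi+O(\ell^2w/N_-)$.

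This proves (10). Take expectations, using $\mathbb E\Xi=0$ and (9):
$$\mathbb EM_j-\mu^\star\le\widetilde O(u^{-7})+\widetilde O(u^{-6}\cdot u^{-1})+\widetilde O(u^{-11/2}\cdot u^{-3})=\widetilde O(u^{-7}).$$
The three cases cover all instances, so the lemma follows. ∎
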